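\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\T}{\mathbb T}
\newcommand{\mC}{\mathcal C}
\newcommand{\mI}{\mathcal I}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mN}{\mathcal N}
\newcommand{\mO}{\mathcal O}
\newcommand{\mP}{\mathcal P}
\newcommand{\mR}{\mathcal R}
\newcommand{\mX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}

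\title{\textbf{A Power Saving for MRD and MSRD Codes\\ Below the Linearity Threshold over Large Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count optimal $\F_{q^\ell}$-linear codes of minimum distance $d$ in $\F_{q^m}^n$ as $q\to+\infty$, for the sum-rank metric with blocks of equal length at most $m$. This includes the rank metric with $n\le m$. These codes are known to be sparse when the linearity degree $\ell$ is below an explicit threshold, but the exponent in the known bound on their density does not grow with $m$. We prove that, for all parameters below the threshold, the number of optimal codes is at most a constant times the $(1-c_\ell)$-th power of the number of all codes of their dimension, where $c_\ell>0$ depends only on $\ell$. Thus the exponent of the density is $(d-1)(n-d+1)m^2$, up to a factor depending only on $\ell$. For $\F_q$-linear MRD codes with $3\le n\le m$ and $d\ge2$ we obtain the power $7/8$ and show that it is best possible.
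\end{abstract}

\section*{Introduction}

Over a large field almost every linear code is MDS, but in the rank metric the proportion of optimal codes depends on how much linearity is imposed. For large $m$, most $\F_{q^m}$-linear codes in $\F_{q^m}^n$ are maximum rank distance (MRD) codes \cite{NHRR}. Among $\F_q$-linear codes the MRD property is not typical \cite{AGL,BR}, and for $n\ge3$ and $d\ge 2$ its probability tends to $0$ as $q$ grows \cite{GR}.

Gruica, Horlemann, Ravagnani and Willenborg \cite{GHRW} located the transition between the two behaviors, also for maximum sum-rank distance (MSRD) codes. Split the $n$ coordinates into $t$ blocks of length $\eta\le m$, let $2\le d\le n$, and put
\[
\theta=\max\Big\{\sum_{b=1}^t u_b(\eta-u_b)\ :\ u_b\in\{0,\dots,\eta\},\ \sum_{b=1}^t u_b=d-1\Big\}.
\]
The rank metric is the case $t=1$, where $\theta=(d-1)(n-d+1)$. Let $\delta_q$ be the proportion of MSRD codes among the $\F_{q^\ell}$-linear codes of cardinality $q^{m(n-d+1)}$. By \cite[Theorems 5.7 and 6.9]{GHRW}, as $q\to+\infty$ we have $\delta_q\to1$ if $\ell>\theta$ and $\delta_q\to0$ if $\ell<\theta$. In the second case their bounds give
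\begin{equation}\tag{$*$}\label{eq:old}
\delta_q\in O\big(q^{-(\theta-\ell)}\big),
\end{equation}
which for $t=\ell=1$ is the bound of \cite{GR}.

This leaves open how sparse these codes really are. The number of all codes is asymptotic to $q^N$, where
\[
N=(d-1)(n-d+1)\,m^2/\ell,
\]
whereas the exponent in \eqref{eq:old} does not involve $m$. Just below the threshold, \eqref{eq:old} allows one code in $q$ to be optimal. To our knowledge, better exponents have been published only for special parameters, notably for $t=\ell=1$ and $m=n=d$ prime \cite{GL,GRSZ}, where one can use Menichetti's classification of semifields \cite{Men}. Limiting densities of $\F_q$-linear rank-metric codes have recently been studied by geometric methods in \cite{ADKL}.

\paragraph*{Our contribution.} We show that, as soon as the linearity degree drops below the threshold, a positive fraction of the whole exponent $N$ is lost.

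\begin{thmA}
Suppose that all blocks have the same length $\eta\le m$ and that $\ell<\theta$. Put $c_\ell=2^{-24}\ell^{-9}$. Then
\[
\delta_q\in O\big(q^{-c_\ell N}\big)\quad\text{as }q\to+\infty.
\]
\end{thmA}

MSRD codes exist for $q>t$, so $\delta_q\in\Omega(q^{-N})$. For each fixed linearity degree, Theorem~A therefore determines the exponent of the density up to a constant factor, uniformly in $m$, $\eta$, $t$ and $d$. We also prove that the exponent is of order $m^2$ for fixed blocks of unequal lengths (Theorem~\ref{thm:unequal} and Proposition~\ref{prop:lower}), a setting proposed in the last section of \cite{GHRW}. In the most studied case we find the best constant.

\begin{thmB}
Let $3\le n\le m$ and $2\le d\le n$. The density of $\F_q$-linear MRD codes satisfies
\[
\delta_q\in O\big(q^{-(d-1)(n-d+1)m^2/8}\big)\quad\text{as }q\to+\infty.
\]
If $n=3$ and $4\mid m$, then this is the exact order of $\delta_q$.
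\end{thmB}

Theorem~B improves \eqref{eq:old} for all of its parameters. The constant in Theorem~A is small and has not been optimized. That theorem improves \eqref{eq:old} once $m$ is large in terms of $\ell$, and it gives nothing new for $\ell=m$.

The proofs are geometric. An MSRD code yields $\ell$ conjugate determinants in $\theta$ variables with no common rational zero. As in \cite{Men}, the Lang--Weil estimate then forces their common zero set to be reducible, and we must show that this happens only in codimension of order $m^2$. General bounds on the exceptional locus in Bertini's theorem \cite{Ben,PS} give a codimension comparable to the dimension of the variety, as \eqref{eq:old} does. Our main step is to find, among the determinants, a family governed by plane curves. A family of plane curves of small codimension has a limit containing any prescribed curve of slightly smaller degree, and we show that such a limit produces a very large irreducible component.

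\medskip
\textbf{The outline} is the following. Section~\ref{sec:prelim} contains the coding-theoretic and geometric preliminaries. In Section~\ref{sec:family} we construct the family of determinants, and in Section~\ref{sec:asy} we use it to bound the probability that a determinant has no rational zero. Theorem~A is proved in Section~\ref{sec:sr} and Theorem~B in Section~\ref{sec:rk}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sum-Rank-Metric Codes and Their Densities}

\begin{notation}
Let $q$ be a prime power and $m=\ell s$. We partition $[n]=\{1,\dots,n\}$ into $t$ intervals, called \emph{blocks}, of length at most $m$. The lengths may differ unless we say otherwise. We fix $2\le d\le n$ and write
\[
u=d-1,\qquad v=n-d+1,\qquad N=\ell uvs^2.
\]
All asymptotic statements refer to $q\to+\infty$. Implied constants may depend on the other parameters, but not on $q$ or on the characteristic.
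\end{notation}

The \emph{weight} of a word in $\F_{q^m}^n$ is the sum, over the blocks, of the dimension of the $\F_q$-span of its entries in that block. A code of minimum distance at least $d$ has at most $q^{mv}$ words, and it is \emph{MSRD} if equality holds (\emph{MRD} if $t=1$). All codes in this paper are $\F_{q^\ell}$-linear. The number of codes of cardinality $q^{mv}$ is asymptotic to $q^N$.

\begin{definition}
The \emph{density} $\delta_q$ is the proportion of MSRD codes among the codes of cardinality $q^{mv}$. We write $\eps_q$ for the number of MSRD codes divided by $q^N$, so that $\delta_q\sim\eps_q$.

A \emph{splitting} is a partition $[n]=I\sqcup J$ with $|I|=u$. An $I\times J$ matrix $T$ is \emph{admissible} if $T_{ij}=0$ whenever $i$ and $j$ lie in different blocks. The \emph{threshold} $\theta$ is the maximum, over all splittings, of the dimension of the space of admissible matrices.
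\end{definition}

Fix a splitting and identify $\F_{q^m}$ with the space of columns $\F_{q^\ell}^s$. A word is then a pair $(a,b)$ with $a\in\F_{q^\ell}^{s\times u}$ and $b\in\F_{q^\ell}^{s\times v}$. A linear map $X:\F_{q^\ell}^{s\times v}\to\F_{q^\ell}^{s\times u}$ is an $I\times J$ array of $s\times s$ matrices $X_{ij}$. We put
\begin{equation}\label{eq:f}
\mC_X=\{(X(b),b)\ :\ b\in\F_{q^\ell}^{s\times v}\},\qquad f_X(T)=\det\big(a\mapsto a-X(aT)\big).
\end{equation}

\begin{lemma}\label{lem:sys}
The following hold for every splitting.
\begin{itemize}
\item[(i)] For uniformly random $X$, the code $\mC_X$ is MSRD with probability $\eps_q$.
\item[(ii)] If $\mC_X$ is MSRD, then $f_X(T)\ne0$ for every admissible $T$ with entries in $\F_q$.
\item[(iii)] If $\mC_X$ is MSRD and $I'\subseteq I$, $J'\subseteq J$ are nonempty, then the $I'\times J'$ subarray of $X$ defines an MSRD code of distance $|I'|+1$ on $I'\cup J'$, with the induced blocks.
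\end{itemize}
\end{lemma}
\begin{proof}
For admissible $T$ over $\F_q$, the word $(a,aT)$ has weight at most $u$. Taking $T=0$ shows that every MSRD code is $\mC_X$ for a unique $X$, which gives (i). If $f_X(T)=0$, then $(a,aT)\in\mC_X$ for some $a\ne0$, which gives (ii). For (iii), take $b\neq0$ supported on $J'$. Deleting the coordinates outside $I'\cup J'$ lowers the weight of $(X(b),b)$ by at most $u-|I'|$.
\end{proof}

\begin{lemma}[see {\cite[Corollary 2.4]{GHRW}}]\label{lem:old}
We have $\eps_q\in O(q^{\ell-\theta})$.
\end{lemma}
\begin{proof}
The cited bound implies $\delta_q\le1/(1+\lambda)$, where $\lambda$ is the expected number of one-dimensional subspaces of a random code that are spanned by a word of weight at most $u$. Take a splitting attaining $\theta$. The words $(a,aT)$ in which the entries of $a$ are $\F_q$-independent within each block are distinct, and their number is asymptotic to $q^{mu+\theta}$. Hence $\lambda\in\Omega(q^{\theta-\ell})$.
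\end{proof}

\subsection{Algebraic Geometry Tools}

Varieties are taken over $K=\overline{\F}_q$, and \emph{general} means in a dense open subset. The degree of a subvariety of $\A^M$ is that of its reduced projective closure. We use the following standard facts.

\begin{itemize}
\item[(G1)] If $\Sigma\subseteq\A^M$ is irreducible and $f_1,\dots,f_k$ have degree at most $s$, then the degrees of the components of $\Sigma\cap\{f_1=\dots=f_k=0\}$ sum to at most $s^k\deg\Sigma$ \cite[Section 12.3]{Ful}.
\item[(G2)] A closed subset of $\A^M$ of dimension at most $k$, whose components have total degree $D$, has at most $Dq^k$ points over $\F_q$. If it is irreducible of dimension $k$ and stable under the Frobenius map $x\mapsto x^q$, then it has $q^k+O_{M,D}(q^{k-1/2})$ such points \cite{LW}.
\item[(G3)] In a family of finite type over $\mathbb Z$, the number, dimensions and degrees of the geometric irreducible components of the fibers are constructible functions \cite[\S9]{EGA}. Thus a locus defined by these data has closure of total degree bounded independently of the characteristic.
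\item[(G4)] If $U$ is irreducible, $\Xi:U\to\A^M$ is a morphism and $\mR\subseteq\A^M$ is closed and irreducible of codimension $c$, then every component of $\Xi^{-1}(\mR)$ has codimension at most $c$. Indeed, $\Xi^{-1}(\mR)$ is isomorphic to the zero set of $M$ functions on $U\times\mR$.
\end{itemize}

\begin{lemma}\label{lem:product}
Let $\mathcal F$ be an irreducible closed subset of codimension at most $c$ in a product of $\ell$ projective spaces. Let $L_i$ be a linear subspace of the $i$-th factor with $\dim L_i\ge c$. Then $\mathcal F$ meets $L_1\times\dots\times L_\ell$.
\end{lemma}
\begin{proof}
The projection of $\mathcal F$ to the first factor is closed of codimension at most $c$, so it meets $L_1$. Replace the first factor by $L_1$, and $\mathcal F$ by a component of its intersection with the new product. The codimension is still at most $c$. Continue with the next factor.
\end{proof}

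\section{Determinants Attached to Plane Curves}\label{sec:family}

\subsection{Pencils of Matrices}

We use coordinates $(z:y)=(z_0:z_1:y)$ on $\PP^2$ and write $V_e$ for the space of ternary forms of degree $e$. For $A,B\in K^{e\times e}$ let
\[
\chi(A,B)=\det(yI-z_0A-z_1B)\in V_e .
\]
This form is monic in $y$. The monic forms constitute an affine chart of $\PP(V_e)$, of dimension $e(e+3)/2$. In characteristic zero the next lemma follows from \cite{CM}. We need it in every characteristic, and give a proof in the spirit of Laumon's work on the global nilpotent cone \cite{Lau}.

\begin{lemma}\label{lem:fibers}
Every fiber of $\chi$ has dimension at most $2e^2-e(e+3)/2=3e(e-1)/2$.
\end{lemma}
\begin{proof}
The local fiber dimension is upper semicontinuous and invariant under scaling $(A,B)$, so it is largest at the origin. It thus suffices to consider the pairs for which $\varphi=z_0A+z_1B:\mO^e\to\mO(1)^e$ is nilpotent on $\PP^1$. The kernels $E_i$ of $\varphi^i$ form a flag of subbundles with $\varphi(E_i)\subseteq E_{i-1}(1)$. As $-ie\le\deg E_i\le0$, only finitely many ranks and degrees occur. Fix them, and let $r_i=\rk E_i/E_{i-1}$.

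Consider all pairs consisting of a flag with these ranks and degrees and a map $\varphi$ that lowers it. They are sections of a smooth fiber bundle over $\PP^1$. We bound the tangent space to their parameter scheme at a pair whose flag is the kernel flag. Let $\mathfrak g=\mathcal End(\mO^e)$, and let $\mathfrak p$ and $\mathfrak n$ be the subbundles preserving and lowering the flag. The tangent space is $H^0(\mathcal T)$, where the pullback $\mathcal T$ of the relative tangent bundle fits in an exact sequence
\[
0\to\mathfrak n(1)\to\mathcal T\to\mathfrak g/\mathfrak p\to0 .
\]
Conjugation gives a map $\mathfrak g\to\mathcal T$. Its generic kernel is the centralizer of $\varphi$, which has dimension $\sum r_i^2$. Since $\rk\mathcal T=e^2-\sum r_i^2$, the map is generically surjective, and so $H^1(\mathcal T)=0$. The trace form identifies $\mathfrak g/\mathfrak p$ with the dual of $\mathfrak n$. Riemann--Roch now gives $h^0(\mathcal T)=3\rk\mathfrak n\le3e(e-1)/2$.
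\end{proof}

\subsection{The Family of Determinants}

\begin{notation}\label{not:T}
Until the end of Section~\ref{sec:asy}, fix positive integers $u_1,v_1,\dots,u_\tau,v_\tau$ and let $u=\sum u_b$, $v=\sum v_b$. Let
\[
\T=\prod_b K^{u_b\times v_b}\subseteq K^{u\times v}
\]
be the space of block diagonal matrices, and $r=\dim\T=\sum u_bv_b$. We embed $\T$ in an affine space $\A^M$ by listing all minors, and \emph{all degrees of subvarieties of $\T$ refer to this embedding}. The closure of $\T$ in $\PP^M$ is a product of Grassmannians in its Segre--Pl\"ucker embedding. Put $\Delta=\deg\T$.

Let $\mP$ be the space of restrictions to $\T$ of polynomials of degree at most $s$ on $\A^M$, and let $\mX=\operatorname{Hom}(K^{s\times v},K^{s\times u})$. For $X\in\mX$ define $f_X$ by \eqref{eq:f}. Every nonzero minor of the map $a\mapsto aT$ is, up to sign, a product of at most $s$ minors of $T$. Hence $f_X\in\mP$. Note also that $f_X(0)=1$.
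\end{notation}

\begin{lemma}\label{lem:hyp}
Let $R\subseteq\T$ be a hypersurface, and let $\Sigma\subseteq\T$ be closed, irreducible and not contained in $R$. Then $\deg(\Sigma\cap R)\le r\,(\deg R/\Delta)\deg\Sigma$.
\end{lemma}
\begin{proof}
Let $h_b$ be the hyperplane class of the $b$-th Grassmannian and $h=\sum h_b$. The closure of $R$ has class $\sum a_bh_b$ with all $a_b\ge0$. Since $h_bh^{r-1}=\Delta u_bv_b/r$, we have $a_b\le r\deg R/\Delta$. The classes $h_b$ are nef, so the claim follows by intersecting with $h^{\dim\Sigma-1}\cdot\overline\Sigma$.
\end{proof}

In the rest of this section we assume $u\ge2$. Fix an integer $\alpha\ge2$ and put $\rho=(u-1)\alpha$. Write $S_k$ for the space of forms of degree $k$ in $z=(z_0,z_1)$. Let $\Pi$ be the vector space of triples
\[
\pi=(\Phi,\Phi',\Psi)\in S_\alpha^{u\times(u-1)}\times S_{\alpha-1}^{u\times(u-1)}\times S_{\alpha-1}^{v\times(u-1)} .
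\]
Each $\pi$ gives a system of $u$ equations in $(T,(z:y),w)\in\T\times\PP^2\times\PP^{u-2}$:
\begin{equation}\label{eq:system}
\big(\Phi(z)+y\,\Phi'(z)-y\,T\,\Psi(z)\big)\,w=0 .
\end{equation}
We first realize a Sylvester-type resultant of this system as a polynomial $f_X$. The construction is modelled on the determinantal formulas for Chow forms in \cite{ES}.

\begin{lemma}\label{lem:det}
Let $e\ge1$ with $\rho e\le s$, and let $\pi\in\Pi$ be general. There are an open neighborhood $U$ of the origin in $(K^{e\times e})^2$ and a morphism $\Xi:U\to\mX$ with $\Xi(0,0)=0$ and the following property. If $(T,(z:y),w)$ solves \eqref{eq:system} and $\chi(A,B)$ vanishes at $(z:y)$, then $f_{\Xi(A,B)}(T)=0$.
\end{lemma}
\begin{proof}
Put $\varphi=z_0A+z_1B$ and define linear maps
\begin{align*}
L&:S_{\rho-1}^{e\times u}\to S_{\rho+\alpha-1}^{e\times(u-1)},& L(a)&=a\Phi+\varphi a\Phi',\\
L'&:S_{\rho-1}^{e\times v}\to S_{\rho+\alpha-1}^{e\times(u-1)},& L'(b)&=\varphi b\Psi .
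\end{align*}
The source and the target of $L$ both have dimension $\rho eu$. For $A=B=0$ and general $\Phi$ the map $L$ is invertible. To see this, choose $\Phi$ so that the $j$-th column of $a\Phi$ is $z_0^\alpha a_j-z_1^\alpha a_{j+1}$. Then $a\Phi=0$ implies $z_0^\rho a_1=z_1^\rho a_u$. As $a_1$ has degree $\rho-1$, we get $a_1=0$ and then $a=0$.

Let $U$ be the set where $L$ is invertible, and put $X=L^{-1}L'$. Identifying $S_{\rho-1}^{e}$ with $K^{\rho e}$, we view $X$ as a map $K^{\rho e\times v}\to K^{\rho e\times u}$. We extend it by zero to $s$ rows, which does not change $f_X$, and call the result $\Xi(A,B)$. Clearly $\Xi(0,0)=0$.

Suppose that $\chi(A,B)$ vanishes at $(z:y)$. Then $z\ne0$, and $\lambda\varphi(z)=y\lambda$ for some nonzero row vector $\lambda$. If \eqref{eq:system} holds, then the nonzero functional $c\mapsto\lambda c(z)w$ vanishes on the image of $a\mapsto L(a)-L'(aT)$. Hence this map is singular and $f_X(T)=0$.
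\end{proof}

Now fix a smooth plane curve $\Gamma$ of degree $k\ge2$ that avoids $(0:0:1)$ and for which the projection $z:\Gamma\to\PP^1$ is separable. A general curve has these properties. Let $Y=\Gamma\times\PP^{u-2}$, which has dimension $u-1$. For closed $\Sigma\subseteq\T$, let $Z_\pi(\Sigma)\subseteq\Sigma\times Y$ be the set of solutions of \eqref{eq:system}. Let $H_\pi\subseteq\T$ be the image of $Z_\pi(\T)$. It is closed, and the image of $Z_\pi(\Sigma)$ is $\Sigma\cap H_\pi$.

\begin{proposition}\label{prop:step}
Let $\Sigma\subseteq\T$ be closed and irreducible of dimension $\sigma\ge2$. Assume that $v=1$, or that $\Sigma$ contains two matrices whose difference has rank at least $2$. Then the following hold for general $\pi\in\Pi$.
\begin{itemize}
\item[(i)] $Z_\pi(\Sigma)$ is irreducible of dimension $\sigma-1$ and dominates $\Gamma$.
\item[(ii)] $\Sigma\cap H_\pi$ is irreducible of dimension $\sigma-1$ and of degree at least $(u-1)(\alpha-1)k\deg\Sigma$.
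\end{itemize}
\end{proposition}
\begin{proof}
Since $z\ne0$ on $\Gamma$, the $u$ entries of $(\Phi+y\Phi')w$ range independently over a linear system that separates the points of $Y$. Hence, for fixed $\Psi$, one solution $(T,P)\in\T\times Y$ imposes $u$ independent linear conditions on $(\Phi,\Phi')$. Two solutions $(T,P)$ and $(T',P')$ with $P\ne P'$ impose $2u$ independent conditions.

\emph{Step 1: solutions over a curve.} By Bertini's theorem \cite{Jou}, a general linear section of $\Sigma$ of dimension one is an integral curve $\gamma$ with $\deg\gamma=\deg\Sigma$. Fix such a curve and put $\nu=(u-1)(\alpha-1)\deg\Sigma$. We claim that $Z_\pi(\gamma)$ has at least $\nu k$ points for general $\pi$.

On the smooth projective model $\tilde\gamma$, the matrix $(I\mid-T)$ extends to a quotient $\mO^{u+v}\to\mathcal Q$ of rank $u$ and degree $\deg\gamma$. The expressions $(\Phi'(z)-T\Psi(z))w$ are sections that generate the bundle $\mathcal Q\boxtimes\mO(\alpha-1,1)$ on the $u$-dimensional variety $\tilde\gamma\times\PP^1\times\PP^{u-2}$. The top Chern number of this bundle is $\nu$. So a general such section has $\nu$ zeros counted with multiplicity, and they avoid any prescribed proper closed subset.

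These zeros are simple. As the variety of pairs (section, zero) is irreducible, it suffices to exhibit one simple zero. Take a smooth point $T_0\in\gamma$ with tangent vector $\dot T\ne0$, and any point $(z,w)$. Choose $\Psi$ with $\dot T\Psi(z)w\ne0$. Since $\mO(\alpha-1,1)$ is very ample, there is $\Phi''$ such that $\Phi''w$ vanishes at $(z,w)$ and the image of its differential there is a complement of $K\dot T\Psi(z)w$. Then $\Phi'=T_0\Psi+\Phi''$ gives a simple zero.

Now take $\Phi=0$ and $(\Phi',\Psi)$ general. The $\nu$ zeros lie over smooth points of $\gamma$, and over values of $z$ above which $\Gamma\to\PP^1$ is \'etale and $y\ne0$. They lift to $\nu k$ simple solutions of \eqref{eq:system} on $\gamma\times Y$. The number of simple solutions is lower semicontinuous in $\pi$, which proves the claim.

\emph{Step 2: irreducibility.} Since $\dim Y<u$, for general $\pi$ the vector $(\Phi+y\Phi')w$ vanishes nowhere on $Y$. We restrict to such $\pi$, so that $y\Psi(z)w\ne0$ at every solution. By Step 1 and the count of conditions above, $Z_\pi(\Sigma)$ is nonempty of pure dimension $\sigma-1$ for general $\pi$.

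Let $\mI$ be the set of tuples $(\pi,T,P,T',P')$ with $(T,P),(T',P')\in Z_\pi(\Sigma)$. Each component of $\mI$ has dimension at least $\dim\Pi+2\sigma-2$. The part with $P\ne P'$ is open in a vector bundle over an irreducible base, so it is irreducible.

On the part with $P=P'$ and $\rk(T-T')=j$ we have $(T-T')\Psi(z)w=0$. This gives $j$ conditions on $\Psi$, in addition to $u$ conditions on $(\Phi,\Phi')$. So this part has dimension at most $\dim\Pi+D_j-1-j$, where $D_j$ is the dimension of the set of pairs in $\Sigma^2$ whose difference has rank $j$. This is less than $\dim\Pi+2\sigma-2$ for $j\ge2$, and also for $j=0$ because $D_0=\sigma\ge2$. For $j=1$, either $v=1$ and this part is empty, or $D_1<2\sigma$ by assumption and the same inequality holds.

Thus $\mI$ is irreducible. So the generic fiber $Z$ of the family $Z_\pi(\Sigma)$ has irreducible square over the function field of $\Pi$. The Galois group then acts transitively on the ordered pairs of geometric components of $Z$, so there is only one component. Hence $Z_\pi(\Sigma)$ is irreducible for general $\pi$. On a dense open subset of $\mI$ the points $P$ and $P'$ have different images in $\Gamma$, so $Z_\pi(\Sigma)$ dominates $\Gamma$. This proves (i).

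\emph{Step 3: the image.} For general $\pi$, the triples $(T,P,P')$ with $P\ne P'$ and $(T,P),(T,P')\in Z_\pi(\Sigma)$ form a set of dimension at most $\sigma+2(u-1)-2u=\sigma-2$. Hence $Z_\pi(\Sigma)\to\Sigma$ is generically injective, and $\Sigma\cap H_\pi$ is irreducible of dimension $\sigma-1$. The same counts for $\gamma$ show that $Z_\pi(\gamma)$ is finite and injects into $\gamma$. So $\gamma\cap H_\pi$ is a finite linear section of $\Sigma\cap H_\pi$ with at least $\nu k$ points, and (ii) follows from (G1).
\end{proof}

\section{Asymptotic Results}\label{sec:asy}

We keep Notation~\ref{not:T} and assume $r>\ell$.

\subsection{Main Components}

\begin{definition}
For $f=(f_1,\dots,f_\ell)\in\mP^\ell$, let $V(f)\subseteq\T$ be the common zero set. A \emph{main component} of $V(f)$ is an irreducible component of dimension $r-\ell$ and degree greater than $s^\ell\Delta/2$.
\end{definition}

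By (G1) there is at most one main component.

\begin{lemma}\label{lem:open}
The set of $f\in\mP^\ell$ for which $V(f)$ has a main component is open.
\end{lemma}
\begin{proof}
The set is constructible by (G3). It therefore suffices to consider a family $(f_x)_{x\in C}$ over a smooth irreducible curve such that $V(f_{x_0})$ has a main component $W$, and to show that the general member has one. Let $\mathcal V\subseteq\T\times C$ be the total zero set. After a finite base change, the reduced components of $\mathcal V$ that dominate $C$ have geometrically integral generic fibers.

Let $\mathcal W$ be a component of $\mathcal V$ containing $W\times\{x_0\}$. Its dimension is at least $r-\ell+1$. Since $W$ is a component of $V(f_{x_0})$, it follows that $\mathcal W$ dominates $C$ and has dimension exactly $r-\ell+1$. The closure of $\mathcal W$ in $\PP^M\times C$ is flat over $C$, so its fibers have degree at least $\deg W$. For general $x$ the fiber is integral and its affine part is a component of $V(f_x)$.
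\end{proof}

Let $\mN\subseteq\mX^\ell$ be the closed set of tuples $(X_1,\dots,X_\ell)$ for which $V(f_{X_1},\dots,f_{X_\ell})$ has no main component. The following Bertini-type theorem is the core of the paper.

\begin{theorem}\label{thm:bertini}
If $r>\ell$ and $s\ge36r^3$, then $\mN$ has codimension greater than $s^2/(2592\,r^6)$.
\end{theorem}
\begin{proof}
We have $f_X(T)=f_{X^*}(T^\top)$, where $X^*$ is the adjoint of $X$. As $uv\ge r\ge2$, we may thus assume $u\ge2$. Put
\[
\alpha=6r,\quad \rho=(u-1)\alpha,\quad e=\lfloor s/\rho\rfloor,\quad j=\lfloor e/\alpha\rfloor,\quad k=e-j,\quad \kappa=(u-1)(\alpha-1)k .
\]
Since $u\le r$, we have $\alpha\rho<36r^3\le s$. Therefore $e\ge\alpha$, $k\ge2$ and $\rho e\ge(1-1/\alpha)s$, and
\begin{equation}\label{eq:kappa}
\kappa\ge(1-1/\alpha)^3s\ge\Big(1-\frac1{2r}\Big)s .
\end{equation}
Suppose that a component $\mR$ of $\mN$ has codimension $c\le j(j+3)/2$. We will reach a contradiction. The theorem then follows, because $j(j+3)/2+1>(j+1)^2/2$ and $j+1>s/(\alpha\rho)>s/(36r^3)$.

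\emph{Step 1: a chain of subvarieties.} Fix a curve $\Gamma=\{G=0\}$ of degree $k$ as in Section~\ref{sec:family}. Starting from $\Sigma_0=\T$, we choose $\pi_1,\dots,\pi_\ell\in\Pi$ in turn so that $\Sigma_i=\Sigma_{i-1}\cap H_{\pi_i}$ is irreducible of dimension $r-i$, with $\deg\Sigma_i\ge\kappa\deg\Sigma_{i-1}$. Every initial segment of such a chain has the following property:
\begin{equation}\label{eq:nondeg}
\text{no $\Sigma_i$ lies in a hypersurface $R\subseteq\T$ of degree at most $s\Delta/(2r)$.}
\end{equation}
Indeed, for the least $i$ with $\Sigma_i\subseteq R$, Lemma~\ref{lem:hyp} would give $\deg\Sigma_i\le(s/2)\deg\Sigma_{i-1}$, while $\kappa>s/2$.

Suppose that $\Sigma_{i-1}$ has been constructed, with $i\le\ell$. Its dimension is at least $2$. If $v\ge2$, then $\T$ contains a matrix of rank $2$. So for fixed $T'\in\Sigma_{i-1}$ some $2\times2$ minor of $T-T'$ is a nonzero function on $\T$. Its zero set has degree at most $\Delta$, so by \eqref{eq:nondeg} it does not contain $\Sigma_{i-1}$. Hence Proposition~\ref{prop:step} applies to both $\Sigma_{i-1}$ and $\T$. We take $\pi_i$ general for both of them and for Lemma~\ref{lem:det}, which provides a morphism $\Xi_i:U_i\to\mX$.

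\emph{Step 2: a limit containing $\Gamma$.} For $\lambda\in K^*$ we have $f_{\lambda X}(T)=f_X(\lambda T)$, and $T\mapsto\lambda T$ extends to a linear automorphism of $\A^M$. So $\mN$ is a cone, and its component $\mR$ contains the origin. Since $\Xi_i(0,0)=0$, the preimage of $\mR$ in $U_1\times\dots\times U_\ell$ is nonempty. By (G4) it has a component $\mR_1$ of codimension at most $c$. Let $\mR_2$ be the closure of the image of
\[
\mR_1\to\PP(\mP)^\ell\times\PP(V_e)^\ell,\qquad (A_i,B_i)_i\mapsto\Big(\big(f_{\Xi_i(A_i,B_i)}\big)_i,\ \big(\chi(A_i,B_i)\big)_i\Big).
\]
By Lemma~\ref{lem:fibers}, the projection of $\mR_2$ to $\PP(V_e)^\ell$ has codimension at most $c$. The linear space $\PP(G\cdot V_j)$ has dimension $j(j+3)/2\ge c$. By Lemma~\ref{lem:product}, $\mR_2$ contains a point
\[
\omega=\big((f_1,\dots,f_\ell),\ (GG_1,\dots,GG_\ell)\big),\qquad 0\ne f_i\in\mP,\quad 0\ne G_i\in V_j .
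\]
The tuple $f=(f_1,\dots,f_\ell)$ is a limit of tuples without a main component. By Lemma~\ref{lem:open}, $V(f)$ has no main component.

\emph{Step 3: $f_i$ vanishes on $H_{\pi_i}$.} Consider the solutions of \eqref{eq:system} for $\pi_i$ in $\T\times\PP^2\times\PP^{u-2}$. Let $\mJ$ be a component of this set that contains the irreducible set $Z=Z_{\pi_i}(\T)$. We have $\dim\mJ\ge r>\dim Z$, so $\mJ$ does not lie over $\Gamma$. As $Z$ dominates $\Gamma$, it follows that $\mJ$ dominates $\PP^2$.

Let $E\subseteq\mJ\times\mR_2$ be the set on which the $i$-th ternary form vanishes at $(z:y)$. It is locally given by one equation. For $\xi\in Z$ we have $(\xi,\omega)\in E$. A component $E'$ of $E$ through this point has dimension at least $\dim\mJ+\dim\mR_2-1$. Its fiber over $\omega$ has dimension less than $\dim\mJ$, since $GG_i$ does not vanish identically on $\mJ$. Hence $E'$ dominates $\mR_2$, and its points over the image of $\mR_1$ are dense in it. At these points the $i$-th element of $\PP(\mP)$ vanishes at $T$, by Lemma~\ref{lem:det}. So the same is true at $(\xi,\omega)$, as required.

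\emph{Step 4: the contradiction.} We have $\deg V(f_i)\le s\Delta$ and $\deg H_{\pi_i}\ge\kappa\Delta$. By Step 3 and \eqref{eq:kappa}, $V(f_i)=H_{\pi_i}\cup R_i$, where $R_i$ is empty or a hypersurface of degree at most $s\Delta/(2r)$. Outside $R_1\cup\dots\cup R_\ell$, the set $V(f)$ coincides with $\Sigma_\ell=H_{\pi_1}\cap\dots\cap H_{\pi_\ell}$. By \eqref{eq:nondeg}, $\Sigma_\ell$ lies in no $R_i$. So it is a component of $V(f)$ of dimension $r-\ell$. Its degree is at least
\[
\kappa^\ell\Delta\ge\Big(1-\frac{\ell}{2r}\Big)s^\ell\Delta>\frac{s^\ell\Delta}{2}.
\]
Thus $\Sigma_\ell$ is a main component, contrary to Step 2.
\end{proof}

\subsection{Determinants Without Rational Zeros}

\begin{corollary}\label{cor:count}
Let $r>\ell$ and $s\ge36r^3$. For uniformly random $X\in\mX(\F_{q^\ell})$, the probability that $f_X$ has no zero in $\T(\F_q)$ is $O\big(q^{-s^2/(2592\,r^6)}\big)$.
\end{corollary}
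\begin{proof}
Let $\mathbf X\in\mX^\ell$ be the tuple of the Frobenius conjugates of $X$ over $\F_q$. The Frobenius map permutes the corresponding $\ell$ determinants cyclically. So it permutes the components of their common zero set, preserving dimensions and degrees. A main component is unique, hence stable, and by (G2) it has an $\F_q$-point when $q$ is large. Therefore $\mathbf X\in\mN$ if $q$ is large and $f_X$ has no zero in $\T(\F_q)$.

A basis of $\F_{q^\ell}$ over $\F_q$ identifies $\mX(\F_{q^\ell})$ with $\F_q^{\ell uvs^2}$. The map $X\mapsto\mathbf X$ then extends to a $K$-linear isomorphism $K^{\ell uvs^2}\to\mX^\ell$. The claim follows from Theorem~\ref{thm:bertini}, (G2) and (G3).
\end{proof}

\section{Application I: Codes in the Sum-Rank Metric}\label{sec:sr}

We return to the notation of Section~\ref{sec:prelim}.

\subsection{Upper Bounds}

\begin{lemma}\label{lem:seed}
Let $\ell<\theta$. There are a splitting $I\sqcup J$ and sets $I_0\subseteq I$, $J_0\subseteq J$ with the following property. They meet the same blocks, say in $u_1,\dots,u_\tau$ and $v_1,\dots,v_\tau$ coordinates respectively, and $\ell<\sum u_bv_b\le2\ell$.
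\end{lemma}
\begin{proof}
Take a splitting attaining $\theta$, and a minimal pair $(I_0,J_0)$ with $\sum u_bv_b>\ell$. By minimality the two sets meet the same blocks. By symmetry assume $u_1\le v_1$. Removing a coordinate of $J_0$ from the first block lowers the sum by $u_1$, to a value at most $\ell$. Moreover $u_1\le\ell$, because either $v_1=1$ or $u_1(v_1-1)\le\ell$.
\end{proof}

\begin{theorem}\label{thm:unequal}
Let the blocks have arbitrary lengths at most $m$. If $\ell<\theta$, then
\[
\eps_q\in O\big(q^{-s^2/(2^{18}\ell^6)}\big).
\]
\end{theorem}
\begin{proof}
If $s<288\ell^3$, then $s^2/(2^{18}\ell^6)<1$ and Lemma~\ref{lem:old} applies. Otherwise take $I_0,J_0$ as in Lemma~\ref{lem:seed} and put $r=\sum u_bv_b$, so that $s\ge36r^3$. Let $X_0$ be the $I_0\times J_0$ subarray of $X$. If $\mC_X$ is MSRD, then by Lemma~\ref{lem:sys} the determinant $f_{X_0}$ vanishes at no admissible matrix over $\F_q$. Now use Corollary~\ref{cor:count} and $2592\,r^6\le2^{18}\ell^6$.
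\end{proof}

For blocks of equal length we can apply this bound to many disjoint subarrays.

\begin{proof}[Proof of Theorem~A]
We have
\[
c_\ell N=\frac{uv}{64\ell^2}\cdot\frac{s^2}{2^{18}\ell^6}.
\]
If $u,v<8\ell$, the claim follows from Theorem~\ref{thm:unequal}. Assume $v\ge8\ell$. The case $u\ge8\ell$ is the same, with the roles of $I$ and $J$ exchanged.

Take the numbers $u_b,v_b$ from Lemma~\ref{lem:seed} and put $a=\sum u_b$. Then $a\le\min\{u,2\ell\}$, $u_b+v_b\le\eta$ and $\sum(u_b+v_b)\le4\ell$. For $p\le\eta$, every interval of $2p$ coordinates contains $p$ coordinates of a single block. Hence every interval of $8\ell$ coordinates contains disjoint sets $E_1,\dots,E_\tau$, each inside a single block, with $|E_b|=u_b+v_b$.

We now use a splitting in which $J$ is an interval. Choose $\lfloor v/(8\ell)\rfloor$ disjoint intervals $J'\subseteq J$ of length $8\ell$, and $\lfloor u/a\rfloor$ disjoint sets $I'\subseteq I$ of size $a$. This gives at least $uv/(64\ell^2)$ disjoint subarrays $I'\times J'$ of $X$, and they are independent when $X$ is uniformly random. If $\mC_X$ is MSRD, then each of them defines an MSRD code of distance $a+1$ on $I'\cup J'$, by Lemma~\ref{lem:sys}(iii).

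The threshold for these shorter codes exceeds $\ell$. Indeed, for the splitting of $I'\cup J'$ whose first part consists of $u_b$ coordinates from each $E_b\subseteq J'$, the space of admissible matrices has dimension at least $\sum u_bv_b$. By Lemma~\ref{lem:sys}(i), the probability of being MSRD does not depend on the splitting. So Theorem~\ref{thm:unequal} applies to each subarray, and multiplying the bounds completes the proof.
\end{proof}

\subsection{Lower Bounds}

For comparison we give a lower bound by stacking codes; compare the constructions of MRD codes in \cite{SKO}. Let $\eta$ be the largest block length and $s_0=\lceil\eta/\ell\rceil$. We write $\eps_q(s)$ to display the dependence on $s\ge s_0$.

\begin{proposition}\label{prop:lower}
For $s_1,s_2\ge s_0$ we have $\eps_q(s_1+s_2)\ge\eps_q(s_1)\,\eps_q(s_2)\,q^{-\ell uvs_1s_2}$. If $q>t$, then
\[
\eps_q(s)\ge q^{-\min\{1,\ 1/2+s_0/s\}\,N}.
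\]
\end{proposition}
\begin{proof}
Split the $s_1+s_2$ rows of a word into two layers. Let $X(b^{(1)},b^{(2)})=(X_1b^{(1)},\,X_2b^{(2)}+X'b^{(1)})$, where $X_1$ and $X_2$ define MSRD codes and $X'$ is arbitrary. The first nonzero layer of a nonzero word of $\mC_X$ lies in $\mC_{X_1}$ or $\mC_{X_2}$, and a word has at least the weight of each of its layers. So $\mC_X$ is MSRD, which proves the first claim.

For $q>t$, linearized Reed--Solomon codes \cite{MP} are MSRD and $\F_{q^m}$-linear, so $\eps_q(s)\ge q^{-\ell uvs^2}$ for all $s\ge s_0$. Now write $s=s_1+\dots+s_h$ with $s_0\le s_i<2s_0$. The first claim gives $\eps_q(s)\ge q^{-\ell uv(s^2+\sum s_i^2)/2}$, and $\sum s_i^2\le2s_0s$.
\end{proof}

\section{Application II: $\F_q$-Linear Codes in the Rank Metric}\label{sec:rk}

In this section $t=\ell=1$. We call a pair $(A,B)\in(\F_q^{m\times m})^2$ \emph{pointless} if $\chi(A,B)$ has no zero in $\PP^2(\F_q)$, and we write $p_q$ for the proportion of pointless pairs.

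\begin{proposition}\label{prop:pairs}
We have $p_q\in O(q^{-m^2/4})$. If $4\mid m$, then also $p_q\in\Omega(q^{-m^2/4})$.
\end{proposition}
\begin{proof}
Let $(A,B)$ be pointless and $q$ large. By (G2), no absolutely irreducible factor of $\chi(A,B)$ is defined over $\F_q$. So each $\F_q$-irreducible factor is the norm of a monic form of some degree $a_i$ over a field $\F_{q^{k_i}}$ with $k_i\ge2$. Here $\sum k_ia_i=m$ and $a_i\le m/2$, so
\[
\sum_i k_ia_i(a_i+3)/2\le m^2/4+3m/2 .
\]
Thus there are $O(q^{m^2/4+3m/2})$ possible forms. By Lemma~\ref{lem:fibers}, (G1) and (G2), each comes from $O(q^{3m(m-1)/2})$ pairs. This gives $O(q^{7m^2/4})$ pointless pairs out of $q^{2m^2}$.

Now let $m=2a$ with $a$ even. Let $g$ be a uniformly random ternary form of degree $a$ over $\F_{q^2}$, with conjugate $\bar g$. Its values at any three points of $\PP^2(\F_q)$ are independent and uniform. By the Bonferroni inequalities, it has no zero in $\PP^2(\F_q)$ with probability at least $1-1+\frac12-\frac16-o(1)$. With probability $1-O(1/q)$, the curves $C_1=\{g=0\}$ and $C_2=\{\bar g=0\}$ are smooth and meet transversally. After rescaling, we obtain $\Omega(q^{a(a+3)})$ monic forms $F=g\bar g$ with all these properties. Since $a(a+3)=m^2/4+3m/2$, it remains to show that each fiber $\chi^{-1}(F)$ has $\Omega(q^{3m(m-1)/2})$ points over $\F_q$.

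The nodal curve $C=C_1\cup C_2$ has arithmetic genus $(m-1)(m-2)/2$. Let $g_0$ be the common genus of $C_1$ and $C_2$. The line bundles of degree $g_0-1+a^2/2$ on each component form an irreducible variety of dimension $(m-1)(m-2)/2$.

A general such bundle has $H^0=H^1=0$; compare \cite[Lemma 2.1]{Bea}. To see this, split the $a^2$ nodes into two sets $Q_1,Q_2$ of equal size. Take $L_i=L_i^\circ(Q_i)$ on $C_i$, where $L_i^\circ$ has degree $g_0-1$ and no cohomology. Then evaluation at $Q_i$ is bijective on $H^0(L_i)$. Glue $L_1$ and $L_2$ with a scalar $\lambda_P$ at each node $P$. The sections of the glued bundle form the kernel of the square linear map
\[
(\sigma_1,\sigma_2)\mapsto\big(\sigma_1(P)-\lambda_P\sigma_2(P)\big)_P .
\]
In its determinant the monomial $\prod_{P\in Q_2}\lambda_P$ has a nonzero coefficient. So for general scalars $H^0=0$, and then $H^1=0$ by Riemann--Roch.

We now use the spectral correspondence \cite{BNR}. If $L$ has no cohomology, then its direct image under $z:C\to\PP^1$ is isomorphic to $\mO(-1)^m$. A choice of isomorphism turns multiplication by $y$ into a matrix $z_0A+z_1B$ with $\chi(A,B)=F$. The pair $(A,B)$ determines $L$, and it determines the isomorphism up to a scalar. These pairs therefore form an irreducible set of dimension
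\[
(m-1)(m-2)/2+m^2-1=3m(m-1)/2 .
\]
By Lemma~\ref{lem:fibers} its closure is a component of $\chi^{-1}(F)$, of bounded degree by (G1). The Frobenius map exchanges $C_1$ and $C_2$, and the two degrees are equal, so this component is stable. Now apply (G2).
\end{proof}

\begin{proof}[Proof of Theorem~B]
Let $\mC_X$ be MRD. Suppose first that $u\ge2$. For $j\in J$ and $0\ne x\in\F_q^m$, the code contains a word whose possibly nonzero entries are $x$ and the $X_{ij}x$ with $i\in I$. Its rank is at least $u+1$, so these vectors are independent. Hence any two matrices in the same column of $X$ form a pointless pair. If $u=1$, then $v\ge2$, and the code has no word $\big((z_0X_{1j}+z_1X_{1j'})x,\ z_0x,\ z_1x\big)$ of rank one. Hence any two matrices in the single row of $X$ form a pointless pair.

By Shearer's inequality \cite{CGFS}, the proportion of $k$-tuples of matrices in which all pairs are pointless is at most $p_q^{k/2}$, for every $k\ge2$. In both cases we get $\eps_q\le p_q^{uv/2}$, and the upper bound follows from Proposition~\ref{prop:pairs}.

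For $n=3$ the array $X$ consists of two matrices, and the conditions above are also sufficient for $\mC_X$ to be MRD. So $\eps_q=p_q$, and Proposition~\ref{prop:pairs} gives the exact order when $4\mid m$.
\end{proof}

\begin{corollary}
Let $n=3\le m$ and $d\in\{2,3\}$. The density of $\F_q$-linear MRD codes lies in $O(q^{-m^2/4})$ and in $\Omega(q^{-m^2/4-12m})$.
\end{corollary}
\begin{proof}
Only the lower bound is new. For $m\le6$ it follows from $\eps_q\ge q^{-2m^2}$. Otherwise write $m=m_1+m_2$ with $4\mid m_1$ and $3\le m_2\le6$. By Theorem~B and Proposition~\ref{prop:lower}, the exponent is at most $m_1^2/4+2m_2^2+2m_1m_2\le m^2/4+12m$.
\end{proof}

\subsection*{Conclusion and Outlook}

For large $q$ and blocks of equal length at most $m$, the threshold of \cite{GHRW} separates two very different regimes. Above it almost every code is optimal. Below it, even at $\ell=\theta-1$, the number of optimal codes is bounded by a power of the number of all codes, with an exponent smaller than $1$ that depends only on $\ell$.

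Several questions remain. We do not know whether $c_\ell$ can be replaced by an absolute constant. This would be most interesting for $\F_{q^m}$-linear MRD codes with $m<(d-1)(n-d+1)$, where our method does not improve the known bound. For fixed $n$, $d$ and $\ell<\theta$ and large $m$, the exponent of the density lies between $c_\ell N$ and $(1/2+o(1))N$, and we have determined its leading constant only for $\F_q$-linear MRD codes with $n=3$. Finally, we have not treated blocks longer than $m$.

\end{document}
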